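# Optimal Exponents for Direction Recovery in Two-Dimensional Tomography of Gaussian Textures, and a Barrier for PCA and Diffusion Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Singer and Wu sort noisy tomographic projections taken at unknown directions by combining principal component analysis (PCA), Wiener filtering, graph denoising, and diffusion maps. We ask how far the accuracy of such a procedure can be improved. We consider $n$ uniformly distributed directions, a proportional number of pixels, and white Gaussian noise. The image contains a Gaussian texture whose power spectrum decays with exponent $\beta\in[2,3)$.

At a fixed noise level, every method that uses only inner products among the projections and their mirror images has ordering error at least of order $n^{-3/(2\beta)}$. This class contains the Singer–Wu procedure with any spectral filter and any graph denoising rule. The optimal error over all methods is polynomially smaller, of exact order $n^{-(7-\beta)/(2\beta+2)}$. For $\beta=2$ the two rates are $n^{-3/4}$ and $n^{-5/6}$. The optimum is attained by an algorithm that knows the noise level and the regularity parameters of the image, but not the image. When the noise variance grows like $n^\tau$ with $\tau<1$, we determine the optimal exponent and show that the polynomial gap persists.

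## 1. Introduction

In parallel beam tomography, a planar image $f$ is observed through its line integrals

$$R_\theta f(s)=\int_{x\cdot\omega(\theta)=s}f(x)\,dx,\qquad \omega(\theta)=(\cos\theta,\sin\theta).$$

The slice theorem, $\widehat{R_\theta f}(\xi)=\hat f(\xi\omega(\theta))$, reduces reconstruction to Fourier inversion when the directions are known. When they are unknown, they have to be estimated from the projections, up to a common rotation and reflection.

Basu and Bresler [2, 3] studied uniqueness for this problem through the Helgason–Ludwig conditions and derived Cramér–Rao bounds; see also [8]. Coifman, Shkolnisky, Sigworth, and Singer [4] sorted the projections with a graph Laplacian. Singer and Wu [11] made that approach more tolerant to noise by filtering in the PCA basis and pruning the neighbor graph. They also pointed out that PCA can use only the components whose eigenvalues exceed a critical value. Their analysis leaves open whether a better filter or graph method could recover what is lost, and how well an unrestricted method can do.

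In this paper we answer both questions for textured images. We observe $n$ projections at independent directions $\theta_1,\dots,\theta_n$, uniform unless stated otherwise. Each of $p$ equal pixels in $[-1,1]$ records the average of the projection over that pixel, plus independent $N(0,\sigma^2)$ noise. (Point samples are used in [11].) Throughout,

$$p/n\to\gamma\in(0,\infty),\qquad \sigma^2=\sigma_0^2n^\tau,\quad 0\le\tau<1,\qquad \varepsilon^2=2\sigma^2/p,$$

with $\sigma_0>0$ fixed. The power spectrum of the texture decays like $|\zeta|^{-\beta}$, where $2\le\beta<3$. This range runs from the exponent commonly used for natural images [6] up to the exponent produced by smooth edges. Put

$$\alpha=\frac{3-\beta}{2},\qquad M_n=\min\left\{(n/\varepsilon^2)^{\frac1{\beta+1}},\ \varepsilon^{-\frac2{\beta-1}}\right\},\qquad \delta_n=\varepsilon M_n^{-\alpha}.\tag{1.1}$$

For $\tau<\alpha$ the first term in the minimum is smaller by a power of $n$. For $\tau\ge\alpha$ we have $\delta_n\asymp\varepsilon^{2/(\beta-1)}$.

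We prove three results for the random image of section 2. Each holds for the mean angular error and for the mean ordering error.

- Methods based on inner products cannot improve on the order $\varepsilon^{3/\beta}$, even if they are given the image (Theorem 3.1).
- No method based on the projections alone can improve on the order $\delta_n$ (Theorem 4.1).
- The order $\delta_n$ is attained for $\tau<\alpha$. For $\tau\ge\alpha$ it is attained within a factor $n^\kappa$, for any $\kappa>0$ (Theorem 5.1).

The ratio $\varepsilon^{3/\beta}/\delta_n$ always grows as a power of $n$. For example, take $\beta=2$ and fixed $\sigma$. An inner product method misplaces a projection by at least order $n^{1/4}$ positions on average, while the optimum is of order $n^{1/6}$.

The cost of learning an unknown signal in high dimensions has been studied for Gaussian mixtures [9] and for alignment under a known group action [5, 10, 13]. In tomography, no known transformation carries one projection to another. We are not aware of earlier matching rates for the directions as the resolution grows, or of a lower bound that covers all inner product methods.

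Several ingredients are borrowed. Revealing all labels but one is a standard device for lower bounds, and the rate $\varepsilon^{2/(\beta-1)}$ is of the classical type for a known nonsmooth signal [7]. Our algorithm starts from moments, as in [2, 3]. It then raises the bandwidth gradually, as in frequency marching [1] and the multiscale Newton method of [12].

The paper is organized as follows. Section 2 describes the images and the error measures. Sections 3 and 4 prove the lower bounds. Section 5 gives the algorithm, section 6 analyzes it, and section 7 is a summary and discussion.

## 2. Underlying geometry

We write $\|\cdot\|$ for the norm of $L^2[-1,1]$ or an operator norm, and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. The symbols $\lesssim$ and $\asymp$ hide constants, and $\tilde O$ also hides powers of $\log n$. "With high probability" means with probability tending to one.

Let $\Pi$ be the orthogonal projection onto the functions that are constant on pixels. Viewed as step functions, the data are

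$$y_i=\Pi R_{\theta_i}f+\varepsilon z_i,$$

where the $z_i$ are independent standard Gaussian vectors in the range of $\Pi$.

An *image* is a real distribution with compact support in the open unit disk. In the basis $e^{i\pi ks}/\sqrt2$, its projection has coefficients $a_k(\theta)=\hat f(\pi k\omega(\theta))/\sqrt2$. Let $P_M$ retain the coefficients with $|k|\le M$. The Helgason–Ludwig conditions state that $m_k(\theta)=\int s^kR_\theta f(s)\,ds$ is a homogeneous polynomial of degree $k$ in $\omega(\theta)$.

### 2.1. Regular images and Gaussian textures

We call $f$ *regular*, with parameters $(\beta,A,k_0)$, if the following two conditions hold.

**(R1)** For all sufficiently large $M$ and all $\theta$,

$$\|(I-P_M)R_\theta f\|\le AM^{\alpha-1},\qquad A^{-1}M^\alpha\le\|\partial_\theta P_MR_\theta f\|\le AM^\alpha .$$

**(R2)** The curve $m=(m_1,\dots,m_{k_0})$, where $k_0\ge2$, is injective on the circle, $m'$ never vanishes, and $m_2$ is not constant.

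Thus the curve of projections is simple, as assumed in [11], and its length at bandwidth $M$ is of order $M^\alpha$.

Our *random image* is

$$f=f_0+g,\qquad g=\chi F.\tag{2.1}$$

Here $F$ is a centered stationary Gaussian field with spectral density $S(\nu)=(1+|\nu|^2)^{-\beta/2}$. The window $\chi\ne0$ is smooth, radial, and compactly supported in the open disk. The deterministic image $f_0$ satisfies

$$|\hat f_0(\zeta)|+|\nabla\hat f_0(\zeta)|\lesssim(1+|\zeta|)^{-3/2}.$$

For instance, $f_0$ may be zero or a linear combination of indicators of ellipses, such as the Shepp–Logan phantom. The image is independent of the directions and the noise. It lies in $L^2$ for $\beta>2$ and is a distribution for $\beta=2$.

**Proposition 2.1.** *The random image is almost surely regular, with $k_0=3$ and a deterministic $A$.*

*Proof.* See Appendix A.

### 2.2. Covariance estimates

In this subsection $a_k$ refers to the texture $g$, and $\langle k\rangle=1+|k|$. Up to a normalizing constant,

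$$\mathbb E\,\hat g(\zeta)\overline{\hat g(\zeta')}=\int\hat\chi(\zeta-\nu)\hat\chi(\zeta'-\nu)S(\nu)\,d\nu.\tag{2.2}$$

We also use this formula for truncations of $S$. Suppose the spectral density is $\lesssim w(|\nu|)$, where $w(|\nu|)\le w(|\zeta|)(1+|\zeta-\nu|)^5$ for all $\zeta,\nu$. Since $\hat\chi$ is a Schwartz function, differentiating (2.2) gives, for fixed $i,j\ge0$,

$$\left|\mathbb E\,a_k^{(i)}(\theta)\overline{a_l^{(j)}(\phi)}\right|\lesssim \frac{\langle k\rangle^{i+j}\,w(\pi|k|)}{(1+|k\omega(\theta)-l\omega(\phi)|)^{4}}.\tag{2.3}$$

The points $l\omega(\phi)$ lie on a line at distance $|k\sin(\theta-\phi)|$ from $k\omega(\theta)$. Hence

$$\sum_l(1+|k\omega(\theta)-l\omega(\phi)|)^{-4}\lesssim(1+|k\sin(\theta-\phi)|)^{-3},\tag{2.4}$$

and the integral of the right side over $\phi$ is $\lesssim\langle k\rangle^{-1}$.

Take $w(t)=(1+t)^{-\beta}$ and bound norms by row sums. For any index set $\Lambda$ we obtain

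$$\left\|\operatorname{Cov}\big(a_k^{(j)}(\theta)\big)_{k\in\Lambda}\right\|\lesssim\sup_{k\in\Lambda}\langle k\rangle^{2j-\beta},\qquad \|\operatorname{Cov}a_k(\cdot)\|\lesssim\langle k\rangle^{-\beta-1}.\tag{2.5}$$

The second covariance acts on $L^2$ of the circle. Finally, sum $\min(1,k^2\Delta^2)$ against $\langle k\rangle^{-\beta}$ and against $\langle k\rangle^{-3}$. For small $\Delta>0$ this gives

$$\mathbb E\|R_{\theta+\Delta}g-R_\theta g\|^2\lesssim\Delta^{\beta-1},\qquad \|R_{\theta+\Delta}f_0-R_\theta f_0\|^2\lesssim\Delta^2\log(1/\Delta).\tag{2.6}$$

### 2.3. Angular error and ordering error

With distances measured on the circle, define

$$\operatorname{err}=\min_{\rho\in O(2)}\frac1n\sum_i|\rho\hat\theta_i-\theta_i|,\qquad \operatorname{ord}=\min_{\rho\in O(2)}\frac1n\sum_i|\rho\hat\theta_i^\circ-\theta_i^\circ|.$$

Here $\theta_i^\circ$ is $2\pi/n$ times the rank of $\theta_i$ in $[0,2\pi)$, and likewise for $\hat\theta_i^\circ$, with ties broken arbitrarily. Thus $\operatorname{ord}$ depends only on the cyclic orders. We say that a sequence of estimators has *error at least of order $\delta$* if

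$$\lim_{c\downarrow0}\limsup_{n\to\infty}\mathbb P\{\min(\operatorname{err},\operatorname{ord})\le c\delta\}=0.$$

**Lemma 2.2.**

(a) *If the density of the directions is bounded between positive constants, then with high probability $\operatorname{ord}\lesssim\operatorname{err}+(\log n)/n$ for all $\hat\theta$.*

(b) *Let the directions be uniform, and let $n^{-5/6}\lesssim\delta\to0$. For each $i$, let $O_i$ be an observation that determines $\hat\theta$ and all $\theta_j$ with $j\ne i$. Let $\mathbb Q_{i,\theta}$ be its law given $\theta_i=\theta$. If the total variation distances satisfy*

$$\lim_{c\downarrow0}\limsup_{n\to\infty}\ \sup_{i,\theta}\operatorname{TV}(\mathbb Q_{i,\theta},\mathbb Q_{i,\theta+c\delta})=0,$$

*then the error is at least of order $\delta$.*

*Proof.* See Appendix B.

Both $\delta_n$ and $\varepsilon^{3/\beta}$ meet the size condition in (b). Randomized estimators are covered by including their random seed in $O_i$.

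## 3. The limit of methods based on inner products

Write $\check y(s)=y(-s)$. An *inner product method* sees the data only through the numbers $\langle y_i,y_j\rangle$ and $\langle y_i,\check y_j\rangle$.

These numbers determine the Gram matrices of the even and odd parts. They therefore determine the PCA eigenvalues, the distances between filtered projections, and every graph built from those distances. So Steps 1–4 of [11], with $\sigma$ known or estimated from the eigenvalues, form an inner product method. Wavelet preprocessing and sparse PCA fall outside this class.

**Theorem 3.1.** *For the random image (2.1) and uniform directions, every inner product method has error at least of order $\varepsilon^{3/\beta}$. This remains true if the method is also given $f$.*

### 3.1. Moving one column of a Gram matrix

A change in the mean of one noisy vector can be undone by a small rotation, because the noise makes that vector long. The Gram matrix does not see the rotation, so we pay only for its effect on the other means.

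**Lemma 3.2.** *Let $x,x'\in\mathbb R^N$ have norms at most $\varepsilon\sqrt N/20$, and put $d=x'-x$. Let $X$ be a deterministic matrix with $N$ rows. Let $G$ and $G'$ be the Gram matrices of the columns of $[x,X]+\varepsilon Z$ and $[x',X]+\varepsilon Z$, where $Z$ has independent standard Gaussian entries. Then*

$$\operatorname{TV}(G,G')\lesssim\frac1N+\frac{\|X^Td\|+\|d\|\big(\varepsilon+\|x\|+\|x'\|+\|X\|_F/\sqrt N\big)}{\varepsilon^2\sqrt N}.\tag{3.1}$$

*Proof.* We may assume that $N$ is large and $d\ne0$. Choose a two-dimensional subspace containing $x$ and $x'$. Write $y=x+\varepsilon z=v+w$, with $v$ in this subspace and $w$ orthogonal to it. Outside an event of probability $O(1/N)$,

$$\|w\|\ge\varepsilon\sqrt N/2,\qquad \|v\|,\ \|v+d\|\le\varepsilon\sqrt N/10.$$

Let $t=\|v+d\|^2-\|v\|^2$. When the displayed inequalities hold, define

$$y'=v+d+\lambda w,\qquad \lambda>0,\quad \lambda^2\|w\|^2=\|w\|^2-t.$$

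Otherwise put $y'=y$.

The vector $v$, the direction of $w$, and $\|w\|^2\sim\varepsilon^2\chi^2_{N-2}$ are independent. The $\chi^2_{N-2}$ density is unimodal with maximum $O(N^{-1/2})$, so a shift by $a$ changes it by $O(|a|/\sqrt N)$ in total variation. Therefore

$$\operatorname{TV}(y',x'+\varepsilon z)\lesssim\frac1N+\frac{\mathbb E|t|}{\varepsilon^2\sqrt N},\qquad \mathbb E|t|\lesssim\|d\|(\varepsilon+\|x\|+\|x'\|).$$

Now $\|y'\|=\|y\|$, and $y'-y$ lies in the plane spanned by $d$ and $w$. Let $T$ be the rotation of that plane which takes $y'$ to $y$, with $T=I$ on the exceptional event. Off that event, $\|y'-y\|\le\|d\|+|t|/\|w\|\le2\|d\|$, while the component of $y$ in the plane has length at least $\|w\|$. Hence $\|T-I\|\le4\|d\|/(\varepsilon\sqrt N)$.

Let $Z'$ be the noise in the remaining columns. The matrices $[y',X+\varepsilon Z']$ and $[y,TX+\varepsilon TZ']$ have the same Gram matrix. Given $y$, the matrix $TZ'$ is standard Gaussian. The total variation distance between $[y,TX+\varepsilon TZ']$ and $[y,X+\varepsilon Z']$ is thus at most

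$$\frac{\mathbb E\|(T-I)X\|_F}{\varepsilon}\le\frac{4}{\varepsilon^2\sqrt N}\left(\|X^Td\|+\|d\|\,\mathbb E\frac{\|X^Tw\|}{\|w\|}\right).$$

The last expectation is at most $\|X\|_F/\sqrt{N-2}$. Adding the two distances proves (3.1). ∎

### 3.2. Proof of Theorem 3.1

Put $K=\varepsilon^{-2/\beta}\lesssim\sqrt n$. For fixed $c\in(0,1)$ let $\Delta=c\varepsilon^{3/\beta}=cK^{-3/2}$.

Let $U$ be the image under $\Pi$ of the span of $s,s^2,s^3$ and the range of $P_K$. It is invariant under reflection and has dimension $O(K)$. Split its orthogonal complement in the range of $\Pi$ into even and odd parts, with projections $Q_+$ and $Q_-$. Both have rank $\asymp n$, and $Q_\pm P_K=0$.

By symmetry we take $i=1$ in Lemma 2.2. Let $O_1$ consist of $f$, the other directions, the $U$-components of all $y_j$, and the Gram matrices of $(Q_+y_j)_j$ and $(Q_-y_j)_j$. These determine all the permitted inner products. Given $f$ and the directions, the $U$-components and the two Gram matrices are independent.

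Define

$$d=(I-P_K)(R_{\theta+\Delta}g-R_\theta g).$$

Integrating the derivative and using (2.5) with $\beta\ge2$, we get

$$\|\operatorname{Cov}d\|\lesssim\Delta^2K^{2-\beta}.\tag{3.2}$$

Moving $\theta_1$ from $\theta$ to $\theta+\Delta$ changes the mean of $y_1$ by $Q_+d+Q_-d+e$. The vector $e$ collects the change due to $f_0$, the change in the frequencies $|k|\le K$ of $g$, and the $U$-component of $d$. By (2.5), (2.6), and (3.2),

$$\mathbb E\|e\|^2\lesssim\Delta^2\big(\log(1/\Delta)+K^{3-\beta}\big)\lesssim c^2\varepsilon^2$$

for large $n$. So $e$ contributes $O(c)$ to the total variation distance.

For $Q=Q_\pm$, apply Lemma 3.2 conditionally on $f$ and the other directions. Take $x=QR_\theta f$ and $x'=x+Qd$, and let $X$ have columns $QR_{\theta_j}f$, $j\ge2$. Each of these vectors has mean square norm $\lesssim K^{1-\beta}=K\varepsilon^2$. The hypothesis of the lemma therefore holds with high probability.

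By (2.6), Cauchy–Schwarz, and $\varepsilon\sqrt n\gtrsim1$, the terms of (3.1) with the factor $\|d\|$ have expectation

$$\lesssim\frac{\Delta^{(\beta-1)/2}\,\varepsilon\sqrt K}{\varepsilon^2\sqrt n}\lesssim K^{-1/4}\to0.$$

It remains to bound $X^TQd$. We claim that

$$\int\mathbb E\langle R_\phi f,Qd\rangle^2\,d\phi\lesssim\|\operatorname{Cov}d\|\,K^{1-\beta}.\tag{3.3}$$

The contribution of $f_0$ obeys this bound because $\|(I-P_K)R_\phi f_0\|^2\lesssim K^{-2}$. For the texture, put $x_\phi=(I-P_K)R_\phi g$. The variance formula for Gaussian quadratic forms gives

$$\operatorname{Var}\langle x_\phi,Qd\rangle\le2\|\operatorname{Cov}d\|\,\mathbb E\|x_\phi\|^2\lesssim\|\operatorname{Cov}d\|\,K^{1-\beta}.$$

For the mean, write $\langle x_\phi,Qd\rangle=\sum_{|k|>K}a_k(\phi)\overline{b_k}$, where $a_k$ and $b_k$ are the Fourier coefficients of $R_\phi g$ and $Qd$. We have $\mathbb E|b_k|^2\le\|\operatorname{Cov}d\|$. Testing against a unit vector of $L^2(d\phi)$ and using the second bound in (2.5), we find

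$$\big\|\mathbb E\,a_k(\cdot)\overline{b_k}\big\|_{L^2(d\phi)}\lesssim|k|^{-(\beta+1)/2}\|\operatorname{Cov}d\|^{1/2}.$$

Summing over $|k|>K$ proves (3.3). Together with (3.2), it gives

$$\frac{\mathbb E\|X^TQd\|}{\varepsilon^2\sqrt n}\lesssim\frac{\Delta K^{3/2-\beta}}{\varepsilon^2}=c.$$

The whole total variation distance is $O(c)+o(1)$, uniformly in $\theta$. Lemma 2.2(b) finishes the proof. ∎

The number $K$ has a direct meaning for PCA. By (R1), the covariance eigenvalues of the clean projections beyond the first $2K+1$ sum to $O(K\varepsilon^2)$. The critical eigenvalue of [11] is of order $\varepsilon^2$ in our normalization. Hence only $O(K)$ principal components exceed it.

## 4. The limit of all methods

An unrestricted method can work in the Fourier basis without having to learn it. Its limitation is that the other projections reveal the image only up to a frequency of order $(n/\varepsilon^2)^{1/(\beta+1)}$.

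**Theorem 4.1.** *For the random image (2.1) and uniform directions, every estimator based on $y_1,\dots,y_n$ has error at least of order $\delta_n$. The estimator may know $f_0$, $\chi$, $\beta$, and $\sigma$.*

*Proof.* Let $\Delta=c\delta_n$ with fixed $c\in(0,1)$.

If $\tau\ge\alpha$, let $O_1$ contain the data, the image, and the other directions. By (2.6), the distance in Lemma 2.2(b) is $\lesssim\Delta^{(\beta-1)/2}/\varepsilon\lesssim c^{(\beta-1)/2}$, which suffices.

Suppose now that $\tau<\alpha$, and put $M=M_n=(n/\varepsilon^2)^{1/(\beta+1)}$. Split $F$ into independent fields with spectra in $|\nu|\le M$ and $|\nu|>M$. This gives $f=f_{\rm lo}+f_{\rm hi}$, where we include $f_0$ in $f_{\rm lo}$. Let $O_1$ contain the data, $f_{\rm lo}$, and the other directions.

Apply (2.3) with $w(t)=(1+t)^{-\beta}(1+t/M)^{-2}$, and use (2.6) for $f_0$. For large $n$,

$$\mathbb E\|R_{\theta+\Delta}f_{\rm lo}-R_\theta f_{\rm lo}\|^2\lesssim\Delta^2M^{2\alpha}.\tag{4.1}$$

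Let $\Gamma(\theta,\phi)$ be the cross-covariance of $\Pi R_\theta f_{\rm hi}$ and $\Pi R_\phi f_{\rm hi}$. By isotropy, $B=\Gamma(\theta,\theta)$ does not depend on $\theta$. Apply (2.3) and (2.4) with $w(t)=(M+t)^{-\beta}$. Since $\Pi$ is a contraction,

$$\|B\|\lesssim M^{-\beta}\lesssim\varepsilon^2,\qquad \int\|\partial_\theta\Gamma(\theta,\phi)\|_F^2\,d\phi\lesssim\sum_k\frac{\langle k\rangle}{(M+|k|)^{2\beta}}\lesssim M^{2-2\beta}.\tag{4.2}$$

Condition on everything in $O_1$ except $y_1$. The law of this information does not depend on $\theta_1$. Stack the vectors $y_j-\Pi R_{\theta_j}f_{\rm lo}$, $j\ge2$, into a vector $Y$. Let $\Omega\succeq\varepsilon^2I$ be its covariance given the directions, and set

$$H_\theta=[\Gamma(\theta,\theta_2),\dots,\Gamma(\theta,\theta_n)]\,\Omega^{-1/2}.$$

When $\theta_1=\theta$, the conditional law of $y_1$ is Gaussian, with mean and covariance

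$$\mu_\theta=\Pi R_\theta f_{\rm lo}+H_\theta\Omega^{-1/2}Y,\qquad C_\theta=\varepsilon^2I+B-H_\theta H_\theta^T.$$

The matrix $B-H_\theta H_\theta^T$ is a conditional covariance, so it is positive semidefinite. Thus $C_\theta\succeq\varepsilon^2I$ and $\|H_\theta\|\lesssim\varepsilon$. In particular,

$$\|C_{\theta+\Delta}-C_\theta\|_F\lesssim\varepsilon\|H_{\theta+\Delta}-H_\theta\|_F.$$

By (4.2),

$$\mathbb E\|H_{\theta+\Delta}-H_\theta\|_F^2\lesssim n\varepsilon^{-2}\Delta^2M^{2-2\beta}=\Delta^2M^{2\alpha}.\tag{4.3}$$

For two Gaussian laws whose covariances are at least $\varepsilon^2I$, the sum of the two Kullback–Leibler divergences is at most

$$\varepsilon^{-2}\|\mu-\mu'\|^2+\tfrac12\varepsilon^{-4}\|C-C'\|_F^2.$$

The vector $\Omega^{-1/2}Y$ is standard Gaussian given the directions. So (4.1) and (4.3) bound the expected divergence by $O(\Delta^2M^{2\alpha}/\varepsilon^2)=O(c^2)$. Pinsker's inequality and Lemma 2.2(b) complete the proof. ∎

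## 5. Algorithm

The input consists of the projections, $\sigma$, and the parameters $(\beta,A,k_0)$. Fix $\eta\in(0,1/6)$ and a final bandwidth $\bar M$ such that, for large $n$,

$$n^\eta\le\bar M\le(n/\varepsilon^2)^{1/(\beta+1)},\qquad \varepsilon\bar M^{1-\alpha}\le n^{-3\eta}.\tag{5.1}$$

Put $L=\lceil1/\eta\rceil$. If an operation below is undefined, the output is arbitrary.

**Step 1: Independent copies.** Let $N=3L+1$. For each $i$, draw independent standard Gaussian vectors $w_1,\dots,w_N$ in the range of $\Pi$, with average $\bar w$. Form the vectors $y_i+\varepsilon\sqrt N(w_a-\bar w)$, $a=1,\dots,N$. These are copies of the projection with independent noises of level $\varepsilon\sqrt N$. Each execution of a later step uses a fresh copy, again denoted $y_i$.

**Step 2: Initial directions.** Compute $Z_i=(\langle y_i,s^k\rangle)_{k=1}^{k_0}$. Let $\mathcal B$ be the space of curves $b=(b_1,\dots,b_{k_0})$ in which $b_k$ is a real homogeneous polynomial of degree $k$ in $\omega(\theta)$, and $b_2$ has no $\sin2\theta$ term. Give it the $L^2$ norm, and set

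$$\Phi(b)=\frac1n\sum_i\min_\theta|Z_i-b(\theta)|^2.$$

Choose $\tilde b$ of least norm subject to $\Phi(\tilde b)\le\varepsilon$. Let $\hat b$ minimize $\Phi$ on $\|b\|\le\|\tilde b\|+1$. Let $t_i$ be the parameter of the point of $\hat b$ nearest to $Z_i$.

Now repeat Steps 3–5 with $M=\bar M^{l/L}$, for $l=1,\dots,L$.

**Step 3: Class averages.** Divide the circle into equal arcs of length $\ell\in[c_0/(2M),c_0/M]$, where $c_0=c_0(A)$ is small. For each arc $I$, average $P_My_j$ over those $j$ with $t_j$ in its last third. Subtract the corresponding average over its first third. Call the difference $D_I$, and put $u_I=D_I/\|D_I\|$.

**Step 4: Calibration.** Divide each arc into equal cells of length $h\in[n^{-\eta}/(2M),n^{-\eta}/M]$. In each cell $J\subset I$, fit a polynomial $\hat\psi_J$ of degree $L$ by least squares to the points $(t_j,\langle u_I,y_j\rangle)$ with $t_j\in J$.

**Step 5: Update.** For $t_i\in J\subset I$, replace $t_i$ by

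$$t_i^+=t_i+\frac{\langle u_I,y_i\rangle-\hat\psi_J(t_i)}{\hat\psi_J'(t_i)}.$$

The final values are the estimates $\hat\theta_i$.

**Theorem 5.1.** *Let $f$ be regular with $2\le\beta<3$. Let the directions have a density, possibly unknown, bounded between positive constants. Under (5.1), both $\operatorname{err}$ and $\operatorname{ord}$ are $O_P(\varepsilon\bar M^{-\alpha})$. In particular, suitable choices of $\bar M$ and $\eta$ give $O_P(\delta_n)$ if $\tau<\alpha$, and $O_P(n^\kappa\delta_n)$ for any prescribed $\kappa>0$ if $\tau\ge\alpha$.*

For $\tau<\alpha$, take $\bar M=M_n$, so that $\varepsilon\bar M^{1-\alpha}\asymp n^{(\tau-\alpha)/(\beta+1)}$. For $\tau\ge\alpha$, take $\bar M=n^{-\kappa}M_n$ with $\kappa$ small. In both cases (5.1) holds for small $\eta$. By Proposition 2.1 and dominated convergence, the theorem also applies to the random image.

## 6. Analysis of the algorithm

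Write $\bar\delta=\varepsilon\bar M^{-\alpha}$. By (5.1), $\bar M\lesssim n^{2/3}$ and $\bar\delta\gtrsim n^{-5/6}$.

Each round calibrates itself against the previous estimates. Independent errors average out in this calibration, but systematic errors are inherited. We therefore keep the systematic errors below the *final* accuracy from the start. We prove the following by induction, with round $0$ meaning Step 2.

**Claim.** *After round $l$ and a common rigid motion, with high probability*

$$t_i=\theta_i+\xi_i+r_i,\qquad \max_i|r_i|=o(\bar\delta).\tag{6.1}$$

*Here, conditionally on a $\sigma$-field containing the directions, the $\xi_i$ are independent centered Gaussian variables with standard deviations $O(\varepsilon\bar M^{-\alpha l/L})$.*

The case $l=L$ and Lemma 2.2(a) give Theorem 5.1.

We repeatedly use a consequence of Chernoff's inequality. With high probability, every arc of length $a\ge C(\log n)/n$ contains $\asymp na$ of the directions. Union bounds over the polynomially many indices, cells, and grid points are absorbed in $\tilde O$.

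### 6.1. The initial directions

Let $\mathcal O=\{m\circ\rho:\rho\in O(2)\}\cap\mathcal B$. This set is nonempty, and it is finite because $m_2$ is not constant. After a rotation we may assume $m\in\mathcal B$. We need two rigidity facts, in the spirit of [3, 8].

*First, if the image of $b\in\mathcal B$ contains the image of $m$, then $b\in\mathcal O$.* Put $z=e^{i\theta}$. The field $\mathbb C(m_1,\dots,m_{k_0})$ contains $z^2+z^{-2}$. The extension $\mathbb C(z)/\mathbb C(z^2+z^{-2})$ is Galois, with automorphisms $z\mapsto\pm z^{\pm1}$. By injectivity, only the identity fixes $m$. Hence $z=\Psi(m(z))$ for a rational function $\Psi$.

The denominator of $\Psi$ vanishes at only finitely many points of the image of $m$, so $w=\Psi\circ b$ is a well-defined rational function. It satisfies $b=m\circ w$ and $|w|=1$ at infinitely many points of the circle. The first identity therefore holds everywhere. Since $b_2$ is a Laurent polynomial of degree at most two, so is $w^2+w^{-2}$. Thus the zeros and poles of the nonconstant function $w$ are simple and lie in $\{0,\infty\}$. It follows that $w=cz^{\pm1}$ with $|c|=1$.

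*Second, if $b\in\mathcal B$ and $b(\theta)=\lambda(\theta)m'(\theta)$ for all $\theta$, then $b=0$.* The function $m_2'$ is a nonzero multiple of $\sin2\theta$. So $b_2$, a combination of $1$ and $\cos2\theta$, vanishes at $0$ and $\pi/2$ and must be zero. Then $\lambda$ vanishes outside a finite set, and $b=0$.

We now turn to the data. Pixel averaging changes $s^k$ by $O(1/p)$, so

$$Z_i=m(\theta_i)+W_i+O(1/n),$$

where the $W_i$ are independent centered Gaussian vectors with covariance $O(\varepsilon^2)$. Uniformly on bounded sets, $\Phi(b)$ converges in probability to the mean squared distance from $m(\theta)$ to the image of $b$. By the first fact, this continuous limit vanishes exactly on $\mathcal O$. Also $\Phi=\tilde O(\varepsilon^2)$ on $\mathcal O$, and all elements of $\mathcal O$ have the same norm. Hence $\tilde b$, and then $\hat b$, approach $\mathcal O$ in probability.

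We align the estimates so that $\hat b$ is near $m$. There are finitely many possible alignments, and the probability bounds below can be applied to all of them at once.

For $b$ near $m$ and $Z$ near the curve, (R2) makes the nearest parameter and the squared distance smooth functions of $(Z,b)$. At $(m(\theta),m)$, the gradient in $b$ of the squared distance vanishes. Its second derivative in a direction $v\in\mathcal B$ is twice the squared normal component of $v(\theta)$. By the second fact and the law of large numbers, $\Phi$ is strongly convex on a fixed neighborhood of $m$, with high probability.

Taylor's formula expresses $\nabla\Phi(m)$ as an average of linear functions of the $W_i$, plus $\tilde O(\varepsilon^2)$. Since $\varepsilon^2\gtrsim1/n$, we get $\|\hat b-m\|=\tilde O(\varepsilon/\sqrt n+\varepsilon^2)=\tilde O(\varepsilon^2)$. Consequently

$$t_i=\theta_i+\frac{m'(\theta_i)\cdot W_i}{|m'(\theta_i)|^2}+\tilde O(\varepsilon^2).$$

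As $\alpha\le1/2$, condition (5.1) gives $\varepsilon^2=\bar\delta\,\varepsilon\bar M^\alpha\le n^{-3\eta}\bar\delta$. This proves the Claim for $l=0$.

### 6.2. Smoothness and discretization

Fix a round with bandwidth $M$, and put $q(\theta)=P_MR_\theta f$. We need the bounds

$$\|q^{(j)}(\theta)\|\lesssim M^{j-1+\alpha}\quad(j\ge1),\qquad \|P_M\Pi R_\theta f-q(\theta)\|\lesssim M^\alpha/n.\tag{6.2}$$

By the Helgason–Ludwig conditions, the $\nu$th angular Fourier coefficient of $R_\theta f$ is orthogonal to polynomials in $s$ of degree less than $|\nu|$. Its norm is bounded by (R1). Taylor's formula for $e^{i\pi ks}$ then bounds its $P_M$-projection by

$$O\big(\sqrt M(\pi M)^{|\nu|}/|\nu|!\big)=O(\sqrt M\,2^{-|\nu|})\qquad(|\nu|>20M).$$

So $q$ is a trigonometric polynomial of degree at most $20M$, plus a function whose derivatives of each fixed order are $o(1)$. Bernstein's inequality and (R1) give the first bound in (6.2). For large $M$ its constant depends only on $A$ and $j$.

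Poincaré's inequality on each pixel gives $\|(I-\Pi)P_M\|\lesssim M/p$. Summing over dyadic frequency bands and using (R1), we obtain $\|(I-\Pi)R_\theta f\|\lesssim p^{\alpha-1}$. Because $I-\Pi$ is an orthogonal projection,

$$\|P_M(I-\Pi)R_\theta f\|\lesssim(M/p)\,p^{\alpha-1}\le M^\alpha/p.$$

This is the second bound.

### 6.3. One round of refinement

Assume the Claim for round $l-1$, and put $\delta=\varepsilon\bar M^{-\alpha(l-1)/L}$. Then $t_i-\theta_i=\tilde O(\delta)$ and $\varepsilon M^{-\alpha}\le\delta\le n^{\eta/2}\varepsilon M^{-\alpha}$. From (5.1), $M\le\bar M$, and $\alpha\le1/2$, we have

$$\frac\delta h\lesssim n^{-3\eta/2},\qquad \frac{\delta^2}{h}\lesssim n^{-\eta}\bar\delta,\qquad \frac{\delta}{\sqrt{nh}}\lesssim n^{\eta-1/6}\bar\delta.\tag{6.3}$$

In particular, every arc of length $a\gtrsim h$ contains $\asymp na$ of the $t_j$.

**The class averages.** Write $D_I=D_I^0+z_I$, where $z_I$ is the contribution of the fresh noise. Let $\theta_I$ be the center of $I$. The mean true directions in the two classes differ by some $a\in[\ell/4,2\ell]$. By (6.2),

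$$D_I^0=a\,q'(\theta_I)+O(M^{1+\alpha}\ell^2)+O(M^\alpha/n).$$

On the concentric arc $2I$ we have $q'(\theta)=q'(\theta_I)+O(M^{1+\alpha}\ell)$. For small $c_0(A)$, (R1) therefore gives

$$\|D_I^0\|\lesssim M^{\alpha-1},\qquad \langle D_I^0,q'(\theta)\rangle\gtrsim M^{2\alpha-1}\quad(\theta\in2I).$$

Given the past, $z_I$ is Gaussian in dimension at most $2M+1$. By (5.1), its covariance has norm $\lesssim\varepsilon^2M/n\le M^{2\alpha-3}$. With high probability, $\|z_I\|\lesssim M^{\alpha-1}$ for all $I$. Also $\langle z_I,q'(\theta)\rangle=\tilde O(M^{2\alpha-3/2})$ on a grid of mesh $1/n$, and hence everywhere by (6.2). Since $M$ is at least a fixed power of $n$, the function $\psi=\langle u_I,q\rangle$ satisfies

$$\psi'\asymp M^\alpha\ \text{ on }2I,\qquad |\psi^{(j)}|\lesssim M^{j-1+\alpha}\quad(j\ge1).\tag{6.4}$$

**The calibration.** Fix a cell $J$ with center $t_J$. Let $\psi_0$ be the Taylor polynomial of $\psi$ of degree $L$ at $t_J$. Since $(Mh)^L\le1/n$, on $J$ we have

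$$|\psi-\psi_0|+h|\psi'-\psi_0'|\lesssim M^\alpha/n.$$

By (6.1)–(6.4), the residuals for $t_j\in J$ are, uniformly,

$$\langle u_I,y_j\rangle-\psi_0(t_j)=-\psi'(\theta_j)\xi_j+\nu_j+o(M^\alpha\bar\delta).\tag{6.5}$$

Given the past, the $\nu_j$ are independent centered Gaussian variables with variance $O(\varepsilon^2)$.

Use the basis $\varphi_k(t)=((t-t_J)/h)^k\mathbf 1_J(t)$, $0\le k\le L$. The matrix of the normal equations, divided by $nh$, has a bounded inverse. Indeed, a polynomial with a unit coefficient vector is bounded away from zero on a subinterval of length $\gtrsim h$, and that subinterval contains $\gtrsim nh$ points. It thus suffices to multiply (6.5) by $\varphi_k(t_j)/(nh)$ and bound the sum over $j$.

The terms $\nu_j$ contribute $\tilde O(\varepsilon/\sqrt{nh})$, and $\varepsilon\le M^\alpha\delta$.

The terms $\xi_j$ are correlated with the points $t_j$, so we first replace $\varphi_k(t_j)$ by $\varphi_k(\theta_j)$. Only $\tilde O(n\delta)$ points can cross an endpoint of $J$. For each of the other $O(nh)$ points in $J$, the value changes by $\tilde O(\delta/h)$. The replacement therefore costs $\tilde O(M^\alpha\delta^2/h)$. What remains is at most the norm of

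$$\frac1{nh}\sum_j\varphi_k(\theta_j)\,\xi_j\,q'(\theta_j).$$

This vector does not involve $u_I$. It is conditionally Gaussian and centered, with mean square norm $\lesssim M^{2\alpha}\delta^2/(nh)$. Its norm is $\tilde O(M^\alpha\delta/\sqrt{nh})$.

By (6.3), all these contributions are $o(M^\alpha\bar\delta)$. Hence, uniformly over the cells,

$$\sup_J\big(|\hat\psi_J-\psi|+h|\hat\psi_J'-\psi'|\big)=o(M^\alpha\bar\delta).\tag{6.6}$$

**The update.** The numerator in Step 5 equals

$$-\psi'(t_i)(t_i-\theta_i)+\nu_i'+o(M^\alpha\bar\delta),$$

where $\nu_i'$ is fresh Gaussian noise of variance $O(\varepsilon^2)$. By (6.4) and (6.6), $\hat\psi_J'=\psi'\,(1+o(\bar\delta/h))\asymp M^\alpha$. Since $|t_i-\theta_i|=o(h)$,

$$t_i^+=\theta_i+\frac{\nu_i'}{\hat\psi_J'(t_i)}+o(\bar\delta).$$

Take the middle term as the new $\xi_i$, and set it to zero if the bound on $\hat\psi_J'$ fails. Given the directions and all earlier copies, these variables are independent centered Gaussians with standard deviations $O(\varepsilon M^{-\alpha})$. This proves the Claim and Theorem 5.1. ∎

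## 7. Summary and discussion

For Gaussian textures with $2\le\beta<3$, we determined the optimal exponent for recovering the directions and their order, and the exact rate when $\tau<\alpha$. Methods based on inner products miss this exponent. No change to the spectral filter, the graph denoising rule, or the embedding in [11] can close the gap. A method that closes it must use the coordinates of the detector.

The proof of Theorem 3.1 also gives the estimator three moments and the Fourier coefficients with $|k|\le K$ of each projection. With that information the bound is attained, by Theorem 5.1 with $\bar M=K$. We have not shown that inner products alone attain it.

Spacing the estimates equally, as in [4, 11], imposes a separate limit on the angular error. For any equally spaced output, $\operatorname{err}\ge|n^{-1}\sum_je^{i\theta_j}|$, which is of order $n^{-1/2}$ for uniform directions. Our algorithm fixes the parametrization through the moments instead. This is also why it does not need the density of the directions. The warping argument in [11, section 3] does not apply here, because warping the Fourier transform need not preserve compact support.

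The polynomial gain comes from the texture. For $f=f_0$ alone, (2.6) and Lemma 2.2(b) show that every method has error at least of order $\varepsilon/\sqrt{\log n}$, even when the image is known.

Our results are asymptotic, and we report no numerical experiments. It remains open to remove the factor $n^\kappa$ for $\tau\ge\alpha$, to adapt to unknown regularity parameters, and to find the sharp constants.

## Appendix A. Proof of Proposition 2.1

We use Gaussian concentration in the following form. If a Gaussian vector $V$ has covariance norm $v^2$, then $\operatorname{Var}\|V\|\le v^2$ and

$$\mathbb P\{|\|V\|-\mathbb E\|V\||>t\}\le2e^{-t^2/(2v^2)}.$$

Let $a_k$ refer to $g$, and let $M$ be an integer. By (2.5), the vector $(a_k(\theta))_{M<|k|\le2M}$ has mean square norm $O(M^{1-\beta})$ and covariance norm $O(M^{-\beta})$. Its norm is therefore $O(M^{\alpha-1})$, except with probability $2e^{-M}$.

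Differentiating (2.2) shows that $\mathbb E|a_k'(\theta)|^2$ is a constant multiple of

$$k^2\int|\omega^\perp\cdot\nabla\hat\chi(u)|^2\,S(\pi k\omega-u)\,du.$$

We have $S(\zeta-u)\gtrsim S(\zeta)(1+|u|)^{-\beta}$, and $\hat\chi$ is radial and nonconstant. So this quantity is $\asymp|k|^{2-\beta}$ for $k\ne0$. The vector $(a_k'(\theta))_{|k|\le M}$ thus has mean square norm $\asymp M^{2\alpha}$, and its covariance norm is $O(1)$ by (2.5). Its norm is $\asymp M^\alpha$, except with probability $2e^{-cM^{2\alpha}}$.

Apply both bounds on a grid of mesh $M^{-7}$. For either vector $V$, (2.5) gives

$$\mathbb E\sup_\theta\|V'\|\lesssim\mathbb E\int(\|V'\|+\|V''\|)\,d\theta\lesssim M^3.$$

Hence $\sup\|V'\|\le M^5$ except with probability $O(M^{-2})$, and the bounds extend from the grid to the circle. By the Borel–Cantelli lemma they hold for all large $M$, with deterministic constants. Summing over dyadic bands gives (R1) for $g$. Adding $f_0$ changes the two norms in (R1) by $O(M^{-1})$ and $O(\sqrt{\log M})$, both of lower order.

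For (R2), note that $\langle g,P\rangle$ has positive variance for every nonzero polynomial $P$. So the coefficients of $(m_1,m_2,m_3)$ have a joint density. Almost surely, we can rotate so that $m_1=a\cos\theta$ with $a\ne0$. Almost surely, in that frame the coefficient of $\sin2\theta$ in $m_2$ is nonzero and $m_3(\pi/2)\ne0$.

Then $m_1'$ and $m_2'$ have no common zero. Two distinct directions with the same $m_1$ have the form $\pm\theta$. Equality of $m_2$ forces them to be $\pm\pi/2$, and $m_3$ separates this last pair. ∎

## Appendix B. Proof of Lemma 2.2

We work on the event, of high probability, that every arc of length $a\ge C(\log n)/n$ contains $\asymp na$ directions.

(a) Align $\hat\theta$ optimally, let $e_i=|\hat\theta_i-\theta_i|$, and resolve ties by an arbitrarily small perturbation. Move each $\theta_i$ to $\hat\theta_i$ at constant speed along a shortest arc. Up to a common cyclic shift, a rank changes only when two points meet, and then it changes by one. Points $i$ and $j$ meet at most twice, and only if $|\theta_i-\theta_j|\le2\max(e_i,e_j)$. The number of meetings is therefore $\lesssim\sum_i(ne_i+\log n)$. Dividing by $n^2$ proves (a).

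(b) Let $\tilde\theta_i$ be any function of $O_i$, and let $v$ be the supremum of the distances in the hypothesis. Fix an integer $J$. For large $n$, the events

$$|\tilde\theta_i-\theta_i-jc\delta|<c\delta/2,\qquad 0\le j<J,$$

are disjoint. Shifting the uniform variable $\theta_i$ shows that consecutive events have probabilities differing by at most $v$. The first event thus has probability at most $1/J+Jv$. Letting $n\to\infty$, then $c\downarrow0$, then $J\to\infty$, we obtain

$$\lim_{c\downarrow0}\limsup_{n\to\infty}\max_i\mathbb P\{|\tilde\theta_i-\theta_i|\le c\delta\}=0.\tag{B.1}$$

We now construct $\tilde\theta_i$ from the estimated order. The directions other than $\theta_i$ determine their own equally spaced versions $\theta_j^{(i)}=\theta_j^\circ+O(1/n)$. Choose $\rho_i\in O(2)$ to minimize $\sum_{j\ne i}|\rho_i\hat\theta_j^\circ-\theta_j^{(i)}|$. Set $\tilde\theta_i=\theta_j$ for an index $j\ne i$ whose $\theta_j^{(i)}$ is closest to $\rho_i\hat\theta_i^\circ$. This is a function of $O_i$.

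Suppose $\operatorname{ord}\le c\delta$, with minimizer $\rho$. The mean of $|\rho\hat\theta_j^\circ-\rho_i\hat\theta_j^\circ|$ over $j$ is at most $2c\delta+O(1/n)$. The $\hat\theta_j^\circ$ are equally spaced, so for large $n$ the maps $\rho$ and $\rho_i$ differ by a rotation of angle at most $3c\delta$.

At least half of the indices satisfy $|\rho\hat\theta_i^\circ-\theta_i^\circ|\le2c\delta$. For each of them, the chosen $j$ has $|\theta_j^\circ-\theta_i^\circ|\le6c\delta$. The counting bound then gives $|\tilde\theta_i-\theta_i|\le Cc\delta$. Hence

$$\mathbb P\{\operatorname{ord}\le c\delta\}\le2\max_i\mathbb P\{|\tilde\theta_i-\theta_i|\le Cc\delta\}+o(1).$$

Now (B.1) proves the assertion for $\operatorname{ord}$, and part (a) transfers it to $\operatorname{err}$. ∎
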